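\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\qed{\hspace*{\fill}{\large$\square$}}
\let\phi\varphi
\let\le\leqslant
\let\ge\geqslant

\begin{document}

\title{The hard instances of partial sorting\\
  \large\em How many posets need many comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A random partial order on $n$ elements can be learned by comparing about half
of the $N=\binom n2$ pairs. We determine how many posets need more. For
$s\le n^2/4$, there are $2^{s+O(n\log n)}$ posets in which all but at most $s$
pairs must be compared by every algorithm, and there are only
$2^{s+O(n\log^2n)}$ on which a greedy variant of Quicksort omits at most $s$
pairs. This algorithm minimizes all quantiles of the number of comparisons
simultaneously, up to an additive $O(n\log^2n)$. On any input distribution of
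entropy $H$ it makes at most $N-H+O(n\log^2n)$ comparisons on average.

\medskip\noindent
{\bf Key words:} critical pair, entropy, large deviations, poset, sorting.
\end{abstract}

\section{Introduction}

In partial sorting, an unknown partial order on $V=\{0,\dots,n-1\}$ has to be
identified by pairwise comparisons. In the worst case all $N=\binom n2$ pairs
are needed. Heitzig \cite{H} showed that the optimal average over the set
$\mathcal P(n)$ of all strict partial orders on $V$ is $n^2/4+o(n^2)$. His
lower bound counts the {\em essential} pairs of a poset, which no algorithm can
omit. His algorithm is tailored to the three-level shape of almost all posets
and otherwise falls back on comparing everything. That shape was found by
Kleitman and Rothschild \cite{KR}, whose enumeration gives
\begin{equation}\label{eq:KR}
  \log M=n^2/4+O(n),\qquad\mbox{where }M:=|\mathcal P(n)|.
\end{equation}
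(Logarithms are binary, and all implied constants are absolute.)

This paper asks what happens between the average and the worst case. How many
posets force us to compare, say, $90\%$ of all pairs, and is there an algorithm
that is slow on hardly more posets than it has to be? Roughly speaking, the
answer is that each comparison beyond the average halves the number of posets
that need it. To be precise, list the numbers of comparisons which an algorithm
$\phi$ makes on the $M$ posets as $c_\phi^{(1)}\le\dots\le c_\phi^{(M)}$, and put
\[ T(j):=\frac{n^2}4+\log\frac{j}{M+1-j}. \]
We give a deterministic polynomial-time algorithm $\gamma$ such that, for all
$\phi$ and all $j$,
\[ c_\phi^{(j)}\ge T(j)-O(n\log n)\qquad\mbox{and}\qquad
   c_\gamma^{(j)}\le T(j)+O(n\log^2n). \]
The main step is to show that a poset can be described with one bit for each
comparison that $\gamma$ {\em omits}, plus $O(n\log^2n)$ further bits. Entropy
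therefore gives an upper bound on the cost of partial sorting as well as the
familiar lower bound. The same idea yields the number of posets with at most
$s$ inessential pairs, with an error of the best possible order $n\log n$ in
the exponent. No structure theorem is used.

Partial sorting goes back to Faigle and Tur\'an \cite{FT}, and Daskalakis et
al.\ \cite{D+} showed that posets of width $w$ can be learned with
$O(n(w+\log n))$ comparisons. Bounds with unspecified constant factors do not
help here, since the entire range from average to worst case is a factor of two.
Refinements of the enumeration in \cite{KR}, see \cite{BPS} and most recently
\cite{L}, describe posets close to the three-level shape, whereas we have to
count families of probability $2^{-\Theta(n^2)}$. Such families have been
counted for a different parameter, the number of comparable pairs \cite{Dh,PST}.

Several ingredients of the proofs are borrowed. Counting posets by deleting
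elements is the method of \cite{KR}, and choosing a vertex of maximum degree is
familiar from Kleitman and Winston \cite{KW}. Fixing a linear extension to
leave only two outcomes per pair is standard (cf.~\cite{L}). The cyclic shift
in Lemma~\ref{lem:row} is an instance of the poset rotations of Pach et al.\
\cite{P+}, and the encoding along a random permutation in the same lemma is in
the spirit of Paturi, Pudl\'ak, and Zane \cite{PPZ}.

\section{The lower bounds}

Let $n\ge2$. An {\em algorithm} is deterministic, never repeats a comparison,
and must identify every $P\in\mathcal P(n)$. It makes $c_\phi(P)$ comparisons on
$P$. We write $x<y$ for $(x,y)\in P$, and $Py=\{x:x<y\}$, $xP=\{y:x<y\}$. A pair
$(y,z)$ is {\em covering} if $y<z$ with no element in between. It is
{\em anti-covering} (or critical) if $y$ and $z$ are distinct and incomparable,
$Py\subseteq Pz$, and $zP\subseteq yP$. An unordered pair is {\em essential} if
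one of its orientations is covering or anti-covering, and $Q(P)$ is the set of
essential pairs. Deleting a covering pair from $P$, or adding an anti-covering
one, gives another partial order. Hence every algorithm compares all pairs in
$Q(P)$ \cite[Lemma~1]{H}.

We need one lower bound for the easy posets and one for the hard ones.

\begin{lemma}\label{lem:info}
  For every algorithm $\phi$ and every $t$, at most $n!\,2^t$ posets have
  $c_\phi(P)\le t$.
\end{lemma}
{\em Proof.}
Among the posets with a given linear extension, each comparison has only two
possible answers. Their answer sequences thus form a prefix-free binary code,
which has at most $2^t$ words of length at most $t$.\qed

\begin{lemma}\label{lem:hard}
  For every integer $0\le a\le n/2$, there are $2^{a^2}$ posets in
  $\mathcal P(n)$ each of which has at most $a^2$ inessential pairs.
\end{lemma}
{\em Proof.}
Fix disjoint $a$-element sets $A,B\subseteq V$ and take any
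$P\subseteq A\times B$. If $y\notin B$ and $z\notin A$ are distinct, then
$Py=zP=\emptyset$, so $(y,z)$ is covering or anti-covering. Only pairs inside
$A$ or inside $B$ can therefore be inessential.\qed

\begin{theorem}\label{thm:lower}
  $c_\phi^{(j)}\ge T(j)-O(n\log n)$ for all $\phi$ and all $1\le j\le M$.
\end{theorem}
{\em Proof.}
Put $r:=M+1-j$ and $a:=\lceil\sqrt{\log r}\,\rceil$. If $a\le n/2$, then
$a^2\le\log r+n$, and Lemma~\ref{lem:hard} provides $r$ posets that cost at
least $N-a^2$. So $c_\phi^{(j)}\ge N-\log r-n$, which is at least $T(j)-O(n)$ by
(\ref{eq:KR}). If $a>n/2$, then $\log r\ge n^2/4-n$ and hence
$T(j)\le\log j+n$, while $c_\phi^{(j)}\ge\log j-\log n!$ by
Lemma~\ref{lem:info}.\qed

\section{The number of hard posets}

We now show that the family in Lemma~\ref{lem:hard} is nearly as large as
possible. Define the {\em row} $f_x$ of an element $x$ by $f_x(y)=1$ if $x<y$,
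$f_x(y)=-1$ if $y<x$, and $f_x(y)=0$ otherwise. By transitivity,
\begin{equation}\label{eq:mono}
  y<z\quad\Longrightarrow\quad f_x(y)\le f_x(z)\mbox{ for all }x,
\end{equation}
with strict inequality for $x=y$. Given a linear extension $\prec$ of $P$, we
say that $x$ {\em settles} a pair $y\prec z$ of elements other than $x$ if
\[ f_x(z)-f_x(y)\notin\{0,1\}. \]
For any enumeration $x_1,\dots,x_n$ of $V$, sort the elements $y$
lexicographically by the vectors $(f_{x_1}(y),\dots,f_{x_n}(y))$, breaking ties
by label. By (\ref{eq:mono}) this gives a linear extension of $P$, which we call
{\em lexicographic}.

\begin{lemma}\label{lem:settle}
  With respect to a lexicographic extension, a pair is inessential if and only
  if some element settles it.
\end{lemma}
{\em Proof.}
Let $y\prec z$ and $\delta_x:=f_x(z)-f_x(y)$. If $y<z$, then all
$\delta_x\ge0$, and $\delta_x=2$ means $y<x<z$. So the pair is unsettled exactly
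if it is covering.

If $y$ and $z$ are incomparable, then $\delta_y=\delta_z=0$ and no $\delta_x$
equals $2$. So the pair is unsettled exactly if all $\delta_x\ge0$, that is, if
$(y,z)$ is anti-covering. Finally, if $(z,y)$ is anti-covering, then all
$\delta_x\le0$. Since $y\prec z$, they all vanish, and $(y,z)$ is anti-covering
as well.\qed

\medskip
The next lemma is the heart of the paper. It says that a row carries little
more than $d$ bits if it settles few new pairs and leaves every element in at
most $d$ settled pairs. We identify graphs with their edge sets.

\begin{lemma}\label{lem:row}
  Fix a linear order $\prec$ on $V$, an element $x$, a set
  $R\subseteq V\setminus\{x\}$, a graph $I$ on $R$, and integers $d\ge1$,
  $k\ge0$. For a poset with linear extension $\prec$, let $I'$ consist of $I$
  and all pairs in $R$ settled by $x$. Among those posets for which $I'$ has
  maximum degree at most $d$ and $|I'\setminus I|\le kd$, at most
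  $2^dn^{20k+25}$ different restrictions $f_x|_R$ occur.
\end{lemma}
{\em Proof.}
Arrange $R$ from left to right, first the elements $z\succ x$ and then the
elements $z\prec x$, each group in the order $\prec$. Put $w_z:=f_x(z)$ in the
first group and $w_z:=f_x(z)+1$ in the second. Then $w$ is a binary word that
determines $f_x|_R$. The pairs settled by $x$ are exactly the {\em inversions}
of $w$, that is, the pairs consisting of a $1$ and a $0$ to the right of it.
This is clear within each group. For $y\prec x\prec z$, the difference
$f_x(z)-f_x(y)=w_z-w_y+1$ lies outside $\{0,1\}$ exactly if $w_z=1$ and $w_y=0$,
and $z$ stands to the left of $y$.

At most $n+1$ words have no inversion. To count the others, fix the positions
of the leftmost $1$ and the rightmost $0$, in at most $n^2$ ways. Let $W$ be the
interval with these endpoints. The letters outside $W$ are determined. Every $0$
in $W$ forms an inversion with the left endpoint and every $1$ with the right
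endpoint, so $|W|\le2d$.

For distinct $u,z\in W$ with $\{u,z\}\notin I$, call $u$ an {\em informant} of
$z$ if $u$ is left of $z$ and $w_u=1$, or if $u$ is right of $z$ and $w_u=0$.
This condition involves no letter other than $w_u$. The informant {\em lies} if
$w_u\ne w_z$, and in that case $\{u,z\}\in I'\setminus I$. If $z$ has $\ell_z$
lying informants, we therefore have $\sum_z\ell_z\le2kd$. Put $L:=20(k+1)$.

(i) Consider the words in which some $z\in W$ has fewer than $L$ informants.
The set of these informants tells us $w_u$ for all $u\in W\setminus\{z\}$ with
$\{u,z\}\notin I$, and at most $d+1$ letters remain. There are at most $n$
choices for $z$ and $n^{L-1}$ for the set, and so at most $n^L2^{d+1}$ such
words.

(ii) Consider the words in which every $z\in W$ has at least $L$ informants.
Given a permutation $\pi$ of $W$, uncover the letters in the order $\pi$, and
guess each letter before uncovering it. The guess for $w_z$ is the letter of the
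earliest uncovered informant of $z$, or $0$ if none has been uncovered yet.
Guesses depend only on uncovered letters. Hence, for fixed $\pi$, the word is
determined by the set of positions at which the guess is wrong.

The guess for $w_z$ can be wrong only if, among $z$ and its informants, the
first in $\pi$ is $z$ itself or a liar. For a fixed word and uniformly random
$\pi$, the expected number of wrong guesses is thus at most
\[ \sum_{z\in W}\frac{1+\ell_z}{L}\le\frac{2d+2kd}{L}=\frac d{10}. \]
By Markov's inequality and averaging, some $\pi$ makes at most $d/5$ wrong
guesses on at least half of the words. The number of subsets of $W$ with at most
$d/5$ elements is at most
\[ \sum_{X\subseteq W}9^{d/5-|X|}\le9^{d/5}(10/9)^{2d}<2^d, \]
so there are at most $2^{d+1}$ words of this kind.

Altogether there are at most $n+1+n^2\,2^{d+1}(n^L+1)\le2^dn^{L+5}$ words.\qed

\begin{theorem}\label{thm:count}
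  For $0\le s\le n^2/4$, the number of $P\in\mathcal P(n)$ with
  $|Q(P)|\ge N-s$ lies between $2^{s-n-1}$ and $2^sn^{71n}$.
\end{theorem}
{\em Proof.}
The lower bound is Lemma~\ref{lem:hard} with $a=\lfloor\sqrt s\rfloor$.

For the upper bound, give each such $P$ a lexicographic extension $\prec$. For
$R\subseteq V$, let $S(R)$ be the graph of those pairs in $R$ that are settled
by an element of $R$. It depends only on $\prec$ and $P|_R$, and $|S(V)|\le s$
by Lemma~\ref{lem:settle}. Put $V_n:=V$. For $i=n,\dots,1$, choose a vertex
$v_i$ of maximum degree $\Delta_i$ in $S(V_i)$, and put
$V_{i-1}:=V_i\setminus\{v_i\}$. Let $J_i$ be the number of pairs in $V_{i-1}$
that are settled by $v_i$ but do not belong to $S(V_{i-1})$. Then
$|S(V_i)|=|S(V_{i-1})|+\Delta_i+J_i$, so that
\[ \sum_{i=1}^n(\Delta_i+J_i)\le s. \]

Fix $\prec$ and all $v_i$, $\Delta_i$, $J_i$, in at most $n^{5n}$ ways, and
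rebuild $P$ by inserting $v_1,\dots,v_n$. When $P|_{V_{i-1}}$ is known, apply
Lemma~\ref{lem:row} with $x=v_i$, $R=V_{i-1}$, $I=S(V_{i-1})$, and
\[ d=\Delta_i+\lceil20\log n\rceil,\qquad k=\lceil J_i/d\rceil. \]
The degree condition holds because $I'\subseteq S(V_i)$. Since
$2^d\le2^{\Delta_i}n^{21}$ and $n^{20k}\le2^{J_i}n^{20}$, there are at most
$2^{\Delta_i+J_i}n^{66}$ possibilities for $P|_{V_i}$. The product over all $i$
is at most $2^sn^{66n}$.\qed

\medskip
A factor $n^{\Omega(n)}$ is necessary already for $s=0$. In the construction of
Lemma~\ref{lem:hard} with $a=\lfloor n/2\rfloor$, enumerate $A$ and $B$, and put
the $i$th element of $A$ below the $j$th element of $B$ whenever $i\le j$. Then
all pairs are essential, and the enumerations of $A$ give $a!$ different posets.

\section{A greedy algorithm}

Theorem~\ref{thm:count} does not yet give an algorithm, because a pair may turn
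out to be inessential only after it has been compared. The algorithm $\gamma$ in
Figure~\ref{fig:alg} overcomes this. Like Quicksort, it repeatedly selects a
pivot and finds its relation to all remaining elements. It keeps a graph $I$ of
remaining pairs whose relation it has deduced, and it always selects the pivot
that lets it omit the most comparisons.

\begin{figure}[ht]
\caption{The greedy algorithm $\gamma$}\label{fig:alg}
\begin{tabbing}
~~~~~\=output:~~~\=\kill
\>input:\>a comparison oracle for a partial order $P$ on $V$\\
\>output:\>$P$\\[2mm]
~~~~~\=10~~~~\=~~~~~\=~~~~~\=~~~~~\=\kill
\>~~1\>put $R=V$ and $I=\emptyset$\\
\>~~2\>{\bf for} $t$ from $1$ to $n$ {\bf do}\\
\>~~3\>\>let $x_t\in R$ have maximum degree in $I$ (least label in case of a tie)\\
\>~~4\>\>remove $x_t$ from $R$\\
\>~~5\>\>{\bf compare} $x_t$ with each $y\in R$ for which $\{x_t,y\}\notin I$\\
\>~~6\>\>remove all pairs containing $x_t$ from $I$\\
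\>~~7\>\>{\bf for} all distinct $y,z\in R$ with $\{y,z\}\notin I$ {\bf do}\\
\>~~8\>\>\>{\bf if} $y<x_t<z$ {\bf then} record $y<z$ and add $\{y,z\}$ to $I$\\
\>~~9\>\>\>{\bf if} $f_u(y)<f_u(z)$ and $f_v(y)>f_v(z)$ for some $u,v\in\{x_1,\dots,x_t\}$\\
\>10\>\>\>\>{\bf then} record $y,z$ as incomparable and add $\{y,z\}$ to $I$\\
\>11\>print $P$.
\end{tabbing}
\end{figure}

Line~8 is correct by transitivity, and lines 9--10 are correct by
(\ref{eq:mono}). After line~5 the row of $x_t$ is known on all of $R$, so the
tests can be evaluated and $\gamma$ learns $P$. If one stores for each pair which
of the two inequalities in line~9 have occurred, the total number of operations
is $O(n^3)$.

Put $E(n):=(50+20\ln n)\,n\log n=O(n\log^2n)$.

\begin{theorem}\label{thm:skip}
  For every $s$, at most $2^{s+E(n)}$ posets $P\in\mathcal P(n)$ have
  $c_\gamma(P)\ge N-s$.
\end{theorem}
{\em Proof.}
Run $\gamma$ on such a $P$. Let $R_t$ and $I_t$ be the values of $R$ and $I$
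after iteration $t$. Let $\Delta_t$ be the maximum degree of $I_t$, with
$\Delta_0=\Delta_n=0$, and let $J_t$ be the number of pairs added in iteration
$t$. Since that iteration omits exactly $\Delta_{t-1}$ comparisons,
\begin{equation}\label{eq:skips}
  \sum_{t=1}^n\Delta_t=N-c_\gamma(P)\le s.
\end{equation}

Put $d_t:=\Delta_t+1$ and $k_t:=\lceil J_t/d_t\rceil$. Give each pair added in
iteration $t$ the weight $1/d_t$, and charge it to whichever of its two elements
becomes a pivot first. The pairs charged to $x$ stay in $I$ until $x$ is
selected. List them in the order in which they were added. If the $i$th was
added in iteration $t$, then $x$ has degree at least $i$ in $I_t$, so that pair
has weight at most $1/(i+1)$. Each element is thus charged at most $\ln n$, and
\begin{equation}\label{eq:harm}
  \sum_{t=1}^nk_t\le n+\sum_{t=1}^n\frac{J_t}{d_t}\le n(1+\ln n).
\end{equation}

Now let $\prec$ be the lexicographic extension of $P$ that belongs to the
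sequence of pivots. For $y\prec z$ in $R_t$, consider the differences
$f_{x_i}(z)-f_{x_i}(y)$ for $i=1,\dots,t$. The pair belongs to $I_t$ exactly if
one of them is $\pm2$ or two of them have opposite signs. The first nonzero
difference, if there is one, is positive. So the condition just says that some
difference lies outside $\{0,1\}$. In other words, $I_t$ consists of the pairs
in $R_t$ settled by one of $x_1,\dots,x_t$.

Fix $\prec$ and all $\Delta_t$ and $J_t$, in at most $n^{4n}$ ways. The
restrictions $f_{x_i}|_{R_i}$ with $i<t$ determine $x_t$, $R_t$, and $I_{t-1}$.
Apply Lemma~\ref{lem:row} with $x=x_t$, $R=R_t$, and $I$ the restriction of
$I_{t-1}$ to $R_t$. By the previous paragraph $I'=I_t$, so there are at most
$2^{d_t}n^{20k_t+25}$ possibilities for $f_{x_t}|_{R_t}$. These $n$ restrictions
determine $P$. By (\ref{eq:skips}) and (\ref{eq:harm}), the number of posets is
at most $n^{4n}\,2^{s+n}\,n^{20n(1+\ln n)+25n}\le2^{s+E(n)}$.\qed

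\medskip
This explains why it is {\em half} of the pairs that must be compared on
average. A poset can be described by the comparisons that $\gamma$ makes
(Lemma~\ref{lem:info}) and also by those it omits (Theorem~\ref{thm:skip}), at
about one bit each, and the two numbers add up to $N$. Since there are at least
$2^{\lfloor n^2/4\rfloor}$ posets, both numbers are usually close to $N/2$.
Neither description uses (\ref{eq:KR}), so the resulting inequality
$M\le(n!+2^{E(n)})\,2^{N/2}$ also gives another proof that $\log M\sim n^2/4$.

\begin{theorem}\label{thm:upper}
  $c_\gamma^{(j)}\le T(j)+O(n\log^2n)$ for all $1\le j\le M$. Consequently,
  $c_\gamma^{(j)}\le c_\phi^{(j)}+O(n\log^2n)$ for all $j$ and all algorithms
  $\phi$.
\end{theorem}
{\em Proof.}
By Theorem~\ref{thm:lower} it suffices to prove the first claim. Let $m\ge2$ be
the least integer with $h:=\lfloor m^2/4\rfloor\ge1+\log j$.

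(i) Assume $m\ge n$, so that $\log j\ge n^2/4-O(n)$. At least $M+1-j$ posets
cost $c_\gamma^{(j)}$ or more. Theorem~\ref{thm:skip} therefore gives
\[ c_\gamma^{(j)}\le N-\log(M+1-j)+E(n)\le T(j)+E(n)+O(n). \]

(ii) Assume $m<n$, so that $h\le\log j+O(n)$. We construct $j$ cheap posets.
Note that $\gamma$ can be run on any finite set of integer labels. Suppose that
the element with the least label is comparable with all others, and that $P_1$
and $P_2$ are the posets below and above it. This element is the first pivot,
and it puts all pairs between the two parts, and no others, into $I$. From then
on, the remaining elements of one part all have the same number of neighbours in
the other part, and the row of a pivot from one part is constant on the other.
Hence $\gamma$ treats each part exactly as it would treat it alone. If there are
$r$ elements in all, then
\begin{equation}\label{eq:sum}
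  c_\gamma(P)=r-1+c_\gamma(P_1)+c_\gamma(P_2).
\end{equation}
By splitting evenly and using induction, any $r\ge1$ labels can thus be arranged
in a chain that costs at most $r\log r$.

There are at least $2^h$ posets on $m$ elements, namely the subsets of
$A\times B$ for a balanced partition $(A,B)$. Apply Theorem~\ref{thm:skip} to
$m$ with $s=h-1-E(m)$. Since $\binom m2\le2h$, at least $2^{h-1}\ge j$ of these
posets cost at most $h+1+E(m)$. Place each of them, with labels $1,\dots,m$,
above the element $0$, and place a cheap chain on the other $n-m-1$ labels below
$0$. By (\ref{eq:sum}),
\[ c_\gamma^{(j)}\le n+n\log n+h+1+E(m)\le\log j+O(n\log^2n). \]
Finally, $\log j\le T(j)+O(n)$ by (\ref{eq:KR}).\qed

\begin{corollary}
  Let $P$ be drawn from any distribution on $\mathcal P(n)$, and let $H$ be its
  entropy. Then every algorithm $\phi$ satisfies
  $\mathbb E\,c_\phi(P)\ge H-O(n\log n)$, while
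  \[ \mathbb E\,c_\gamma(P)\le N-H+O(n\log^2n). \]
\end{corollary}
{\em Proof.}
If $c$ is the number of comparisons made by some algorithm, then $H$ is at most
$\log(N+1)$ plus the conditional entropy of $P$ given $c$. The latter is at most
$\mathbb E\,c+\log n!$ by Lemma~\ref{lem:info}. For $\gamma$ it is also at most
$N-\mathbb E\,c+E(n)$ by Theorem~\ref{thm:skip}.\qed

\medskip
Up to the error terms, both bounds are attained throughout the range of $H$. On
the uniform distribution over the posets of Lemma~\ref{lem:hard}, every
algorithm needs at least $N-H$ comparisons. On the uniform distribution over its
$j\le M/2$ cheapest inputs, $\gamma$ needs only $H+O(n\log^2n)$.

Finally, Theorem~\ref{thm:upper} compares algorithms rank by rank, and one
cannot hope to come as close to the bound $|Q(P)|$ poset by poset: {\em for
every $\phi$ there is a $P$ with $c_\phi(P)\ge|Q(P)|+n^2/8-O(n)$.} To see this,
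take $p=\lfloor n/4\rfloor$ two-element chains $a_i<b_i$, an antichain $X$ of
$n-1-2p$ further elements, and one more element $o$ below all of $X$. For each
$i$ and each $x\in X$, let either both or neither of $a_i,b_i$ be below $x$, and
let there be no other relations. These choices are independent, so $\phi$ must
compare $x$ with $a_i$ or $b_i$. If it starts with $a_i$, an adversary chooses
``both'', and $\{a_i,x\}$ is inessential since $a_i<b_i<x$. If it starts with
$b_i$, the adversary chooses ``neither'', and $\{b_i,x\}$ is inessential since
$a_i\in Pb_i\setminus Px$ and $o\in Px\setminus Pb_i$. So $\phi$ compares at
least $p|X|=n^2/8-O(n)$ inessential pairs in addition to all of $Q(P)$.

\begin{thebibliography}{99}

\bibitem{BPS} G.~Brightwell, H.~J.~Pr\"omel, and A.~Steger,
The average number of linear extensions of a partial order,
{\em J.~Combin.\ Theory Ser.~A} 73 (1996), 193--206.

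\bibitem{D+} C.~Daskalakis, R.~M.~Karp, E.~Mossel, S.~Riesenfeld, and E.~Verbin,
Sorting and selection in posets,
{\em SIAM J.~Comput.} 40 (2011), 597--622.

\bibitem{Dh} D.~Dhar,
Asymptotic enumeration of partially ordered sets,
{\em Pacific J.~Math.} 90 (1980), 299--305.

\bibitem{FT} U.~Faigle and Gy.~Tur\'an,
Sorting and recognition problems for ordered sets,
{\em SIAM J.~Comput.} 17 (1988), 100--113.

\bibitem{H} J.~Heitzig,
The asymptotic complexity of partial sorting: How to learn large posets by
pairwise comparisons, arXiv:math/0205049 (2002).

\bibitem{KR} D.~J.~Kleitman and B.~L.~Rothschild,
Asymptotic enumeration of partial orders on a finite set,
{\em Trans.\ Amer.\ Math.\ Soc.} 205 (1975), 205--220.

\bibitem{KW} D.~J.~Kleitman and K.~J.~Winston,
On the number of graphs without 4-cycles,
{\em Discrete Math.} 41 (1982), 167--172.

\bibitem{L} Lim Li,
An asymptotic expansion for the number of labelled partial orders,
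arXiv:2612.32254 (2026).

\bibitem{P+} P.~P.~Pach, M.~Pinsker, A.~Pongr\'acz, and Cs.~Szab\'o,
A new operation on partially ordered sets,
{\em J.~Combin.\ Theory Ser.~A} 120 (2013), 1450--1462.

\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak, and F.~Zane,
Satisfiability coding lemma,
{\em Proc.\ 38th FOCS} (1997), 566--574.

\bibitem{PST} H.~J.~Pr\"omel, A.~Steger, and A.~Taraz,
Phase transitions in the evolution of partial orders,
{\em J.~Combin.\ Theory Ser.~A} 94 (2001), 230--275.

\end{thebibliography}

\end{document}
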